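\documentclass[letterpaper, 12 pt, journal,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}

\title{\bfseries Stability of the endemic plateau of a reduced SIR model with social distancing: a one-inequality approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newcommand\image{\mbox{image}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}
\maketitle

\begin{abstract}
When contacts are reduced in response to rising infections, an epidemic can settle on a plateau. Al-Radhawi, Sadeghi, and Sontag describe this plateau as the endemic steady state of a planar model with two strictly monotone $C^1$ feedback functions. They obtain global stability from LaSalle's principle, and exponential stability from linearization and the Routh--Hurwitz test. This paper replaces both arguments by one differential inequality, obtained by adding the classical position-times-velocity term to the energy. The proof uses only calculus. It shows that the endemic state, when it exists, is unique, stable, and attracts every solution with positive infectives (the model being extended monotonically if the contact rate can become negative). It also gives local exponential stability when both feedback functions have nonzero slope at that state. The slope condition is tacit in the original proof, and it is shown here to be necessary.
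\end{abstract}

\section{Introduction}
During a long outbreak, people adjust their behavior to the level of infection, so the contact rate of the Susceptible-Infectious-Removed (SIR) model \cite{kermack27} becomes a dynamic variable. For a population so large that the susceptibles can be frozen, Al-Radhawi, Sadeghi, and Sontag \cite{ass21} arrive at the model:
\begin{align}\label{model}
\dot I &= (c_s\beta-\gamma)I,\\ \nonumber
\dot\beta &= -\alpha\,(g(\beta)-h(uI)),
\end{align}
where $I$ counts the \emph{infectives}, $\beta$ is the \emph{contact rate}, and $c_s,\gamma,\alpha,u$ are positive constants. The $C^1$ functions $g$ and $h$ are strictly increasing and strictly decreasing, respectively. Their main result \cite[Theorem 1]{ass21} states that the endemic steady state, if there is one, is unique, globally asymptotically stable, and locally exponentially stable.

On a logarithmic scale, \eqref{model} is a damped oscillator, and two families of methods apply to it. The first uses the \emph{energy} as a Lyapunov function. Since dissipation stops whenever the velocity is zero, convergence is deduced from LaSalle's invariance principle \cite{khalil}. This is the route of Shoval, Alon, and Sontag \cite[Lemma 5.1]{shoval11} and of \cite{ass21}, which are the closest earlier works. It gives no rate, so \cite{ass21} adds a separate argument based on the Jacobian.

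The second family uses a \emph{modified energy}, typically by adding the product of position and velocity. Auxiliary functions go back at least to Matrosov \cite{matrosov62}, and one-parameter families of Lyapunov functions to Salvadori \cite{salvadori71}. Such methods have been developed for harder problems, including time-dependent damping \cite{pucci93} and damped waves \cite{haraux88,martinez99}, where it is also standard to treat small and large velocities separately. The construction of strict Lyapunov functions in \cite[Theorem 5.1]{malisoff09} and \cite[Proposition 2.6]{dymov24} requires a nonvanishing iterated Lie derivative of the energy. This need not be available for \eqref{model}, where $g$ is only $C^1$ and can be flat at the steady state. A calculus-only treatment of linear damping with a power-law restoring force is given in \cite{kunimoto25}.

We borrow the cross term and the splitting of velocities from the second family, and claim neither as new. Our contribution is to reduce the whole theorem to the single inequality \eqref{key} below, in which monotonicity lets the energy itself appear as the decay term. No limit sets, invariance principle, linearization, or eigenvalues are needed.

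Two points in the statement of \cite{ass21} need correction, whichever proof is used. First, its assumptions do not always keep $\beta$ nonnegative, so we extend $g$ monotonically to negative arguments. Second, exponential stability holds if and only if $g$ and $h$ have nonzero slopes at the steady state, which strict monotonicity does not guarantee.

The assumptions and coordinates are set up in \S 2. The theorem is proved in \S 3, followed by the necessity of the slope condition. The Monod case and a comparison of the proofs are in \S 4.

\section{The Regulated SIR as a Damped Oscillator}
\subsection{Assumptions and state space}
The hypotheses of \cite{ass21} are:\\
\textbf{(A1)} $g,h\in C^1$. \textbf{(A2)} On $[0,\infty)$, $h>0$ and $h$ decreases strictly. \textbf{(A3)} On $[0,\infty)$, $g\ge0$ and $g$ increases strictly. \textbf{(A4)} $g(\gamma/c_s)$ lies in the interior of $\image(h)$.

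At $\beta=0$ we have $\dot\beta=\alpha(h(uI)-g(0))$. Hence the quadrant $I>0$, $\beta\ge0$ is forward invariant, as asserted in \cite{ass21}, exactly when $g(0)\le\inf h$. To cover all cases at once, we fix any strictly increasing $C^1$ extension of $g$ from $[0,\infty)$ to $\mathbb R$, for instance $g(0)+g'(0)\beta-\beta^2$ for $\beta<0$. The word \emph{global} then refers to the half-plane $I>0$, $\beta\in\mathbb R$. Solutions that stay in the quadrant are unaffected by the extension.

\subsection{The steady state and a change of coordinates}
A steady state with $I>0$ must satisfy $c_s\beta=\gamma$ and $h(uI)=g(\beta)$. By A2 and A4 there is exactly one, the \emph{endemic steady state}:
\begin{equation}\label{ss}
\beta_e=\gamma/c_s,\qquad I_e=h^{-1}(g(\beta_e))/u>0.
\end{equation}
We move it to the origin by the diffeomorphism $x=\ln(I/I_e)$, $y=c_s\beta-\gamma$ of the half-plane onto $\mathbb R^2$. This preserves both global asymptotic and local exponential stability, and turns \eqref{model} into:
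\begin{equation}\label{osc}
\dot x=y,\qquad \dot y=-a(x)-b(y),
\end{equation}
where
\[
a(x)=\alpha c_s\big(h(uI_e)-h(uI_ee^x)\big),\qquad
b(y)=\alpha c_s\big(g(\beta_e+y/c_s)-g(\beta_e)\big).
\]
Both $a$ and $b$ are $C^1$, strictly increasing, and zero at zero. We write $z=(x,y)$, with Euclidean norm $|z|$.

For the exponential rate only, we use the slope condition:\\
\textbf{(A5)} $g'(\beta_e)\ne0$ and $h'(uI_e)\ne0$; equivalently, $b'(0)>0$ and $a'(0)>0$.

The proof in \cite{ass21} relies on A5 when it takes the coefficients of the characteristic polynomial to be strictly positive.

\section{Stability Analysis}
\subsection{Global and exponential stability}
The energy of \eqref{osc} stalls on the axis $y=0$. On that axis, the product $xy$ decreases at the rate $xa(x)$, which by monotonicity is at least the whole energy. Adding $xy$ to a large multiple of the energy combines the two effects, and leads to the result:

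\begin{theorem}\label{th.main}
Under A1--A4, with $g$ extended as in \S 2, the point \eqref{ss} is the only steady state of \eqref{model} with $I>0$, and it is globally asymptotically stable. If A5 holds, it is also locally exponentially stable.
\end{theorem}

\begin{proof}
Uniqueness was shown above. Along \eqref{osc}, the energy satisfies:
\begin{equation}\label{energy}
V=\int_0^x a(s)\,ds+\tfrac12y^2,\qquad \dot V=-y\,b(y)=-|y|\,|b(y)|\le0.
\end{equation}
Since $a$ increases strictly and $a(0)=0$, the function $V$ is positive definite and radially unbounded, and $V\le xa(x)+\frac12y^2$. The sets $D=\{V\le\ell\}$, $\ell>0$, are therefore compact, forward invariant neighborhoods of the origin, and they shrink to it as $\ell\to0$. So the origin is stable, and solutions exist for all $t\ge0$.

Fix any such $D$, and choose $r,L>0$ so that $|z|\le r$ and $|b(y)|\le L|y|$ on $D$. With $C=L+\frac32$, solutions in $D$ satisfy:
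\[
\frac{d}{dt}(xy)=y^2-xa(x)-xb(y)\le -V+\tfrac32y^2-xb(y)\le -V+C|z||y|.
\]
Hence, for every $N>0$, the function $W=NV+xy$ obeys:
\begin{equation}\label{key}
\boxed{\;\dot W\le -V+|y|\,\big(C|z|-N|b(y)|\big).\;}
\end{equation}
Each of the two remaining claims follows from a choice of $N$.

\emph{Convergence.} Along a solution in $D$, the energy decreases to a limit $V_\infty\ge0$. Given $\delta>0$, take $N$ with $N|b(\pm\delta)|\ge Cr$. The last term of \eqref{key} is nonpositive if $|y|\ge\delta$, and at most $Cr\delta$ otherwise. Thus $\dot W\le -V_\infty+Cr\delta$ for all $t\ge0$. Since $W$ is bounded on $D$, this forces $V_\infty\le Cr\delta$. As $\delta$ is arbitrary, $V_\infty=0$, and so $z(t)\to0$. Every initial state lies in some $D$, so convergence is global.

\emph{Exponential rate.} Under A5, the ratios $a(x)/x$ and $b(y)/y$ extend to positive continuous functions on $\mathbb R$. So there are $m,M>0$ with $|b(y)|\ge m|y|$ and $m|z|^2\le V\le M|z|^2$ on $D$. Completing the square bounds the last term of \eqref{key} by:
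\[
C|z||y|-Nmy^2\le\frac{C^2|z|^2}{4Nm}\le\frac{C^2}{4Nm^2}\,V.
\]
Also $|xy|\le V/(2m)$. For a sufficiently large $N$, we therefore have $\dot W\le-\frac12V$ and $\frac12NV\le W\le\frac32NV$ throughout $D$. It follows that $\dot W\le -W/(3N)$, and hence
\[
|z(t)|^2\le \frac{3M}{m}\,e^{-t/(3N)}\,|z(0)|^2\qquad\mbox{for all } z(0)\in D,\ t\ge0.
\]
\end{proof}

\subsection{Necessity of the slope condition}
Theorem \ref{th.main} does not depend on the next result, whose purpose is to show that A5 excludes no case in which the exponential claim of \cite{ass21} is true.

\begin{proposition}\label{p.nec}
Under A1--A4, if the endemic steady state of \eqref{model} is locally exponentially stable, then A5 holds.
\end{proposition}

\begin{proof}
Start \eqref{osc} at $z(0)=(0,\eta)$ and let $\eta\to0^+$. Exponential stability gives $|z(t)|\le k\eta e^{-\lambda t}$, with $k,\lambda>0$ independent of $\eta$. Integrating the derivatives of $V$ and of $y+b'(0)x$ over $[0,\infty)$ yields:
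\[
\tfrac12\eta^2=\int_0^\infty y\,b(y)\,dt,\qquad
\eta=\int_0^\infty\big(a(x)+b(y)-b'(0)y\big)\,dt.
\]
If $b'(0)=0$, the first integrand is $o(|z|^2)$ as $z\to0$, so its integral is $o(\eta^2)$. If $a'(0)=0$, the second integrand is $o(|z|)$, so its integral is $o(\eta)$. Either case is a contradiction.
\end{proof}

For example, take $c_s=\gamma=\alpha=u=1$, $g(\beta)=1+(\beta-1)^3$, and $h(s)=2/(1+s)$. Then A1--A4 hold, the quadrant is invariant, and $(I_e,\beta_e)=(1,1)$. Since $g'(1)=0$, this state is globally asymptotically stable but not exponentially stable.

\section{Monod-type Inhibition and Discussion}
\subsection{The Monod case}
The data fits in \cite{ass21} use $g(\beta)=\beta$ and $h(s)=K/(1+s)$ with $K>0$. Here $g(0)=0$ and neither derivative vanishes, so neither correction affects this case. Assumption A4 reads $c_sK>\gamma$. Under it, Theorem \ref{th.main} shows that every solution with $I(0)>0$ and $\beta(0)\ge0$ converges exponentially to the plateau $I_e=(c_sK/\gamma-1)/u$, $\beta_e=\gamma/c_s$.

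\subsection{Comparison with the earlier proof}
The logarithmic coordinate and the energy \eqref{energy} are those of \cite{ass21,shoval11}, except that the integral carries the factor $\alpha c_s$, which is omitted in \cite{ass21}. After that common step, the earlier proof identifies the invariant subsets of $\{\dot V=0\}$ and invokes LaSalle's principle, which rests on the invariance of limit sets and thus on continuous dependence on initial data. It then computes the Jacobian, applies the Routh--Hurwitz test, and invokes the theorem on stability by linearization. Here all of these steps are replaced by differentiating $xy$ and choosing $N$ twice.

The inequality also gives a settling time, which the invariance principle does not. Assume only A1--A4, take $D,r,C$ as in the proof, and let $N=Cr/\min\{b(\delta),-b(-\delta)\}$. Integrating $\dot W\le-V+Cr\delta$, and using that $V$ is nonincreasing and $|xy|\le r^2/2$, we get:
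\[
V(z(T))\le Cr\delta+\frac{NV(z(0))+r^2}{T}\qquad\mbox{for all } z(0)\in D \mbox{ and } \delta,T>0.
\]

\end{document}
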